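# Bounding the Information That Efficient Attackers Can Extract from Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of a trained model is often measured by the success rate of the Bayesian membership attacker. Del Grosso, Pichler, Palamidessi and Piantanida evaluated this attacker for least squares with Gaussian noise and proposed extending the analysis to richer models. We show that a computational barrier appears as soon as the noise in their example is made discrete. Consider $n$ samples, $d\le cn/\log n$ public Gaussian features with $d\to\infty$, and $\Theta(n/d)$ bits of precision. First, the Bayesian attacker recovers every training response, although the generalization gap vanishes. Second, assuming Learning with Errors with polynomial modulus, the best polynomial-time attacker has success rate
$$\frac12+(1+o(1))\frac{\mathbb E|W|}{\sigma}\sqrt{\frac d{8\pi n}},$$
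where $W$ is the noise and $\sigma^2$ its variance. One black-box query attains this rate. Third, under the same assumption, no efficient algorithm estimates the Bayesian success rate with asymptotically smaller worst-case error than a constant guess. The separation between the two kinds of attacker also holds for logistic regression.

**Keywords:** Membership Inference, Privacy, Statistical–Computational Gaps.

## 1. Introduction

A Membership Inference Attack (MIA) tries to decide whether a given record was used to train a model. Del Grosso et al. [1] analyze these attacks through the Bayesian attacker, who knows every distribution involved and has unlimited computing power. They bound its success rate from below by the generalization gap and from above by mutual information. They also evaluate it for fixed-design linear regression with Gaussian noise. In their conclusion, they observe that its decision region appears infeasible to compute in general, and they leave other models to future work.

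This raises two questions. Does the Bayesian success rate describe what a feasible attack can do against an ordinary learning algorithm? If not, can the rate at least be estimated?

Under a standard cryptographic assumption, we answer both questions negatively within the regression example of [1]. The learner remains exact least squares, with no added noise and no cryptographic component. We take the response noise to be discrete and record the features with finitely many bits. We also determine the leakage to efficient attackers, including its leading constant.

### 1.1. Summary of Contributions

**1.** *Complete leakage to the Bayesian attacker.* Least squares and logistic regression reveal all $n$ training labels through $d=o(n)$ parameters (Theorem 1). This elementary fact is our starting point.

**2.** *Exact parameters look like noisy parameters.* An efficient attacker cannot distinguish the exact sufficient statistic from a noisy copy (Theorem 2). Its advantage is therefore $O(\sqrt{d\log n/n})$ in both models (Corollary 1).

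**3.** *The optimal efficient attack.* For least squares, a one-query black-box test achieves a $1-o(1)$ fraction of the advantage of every efficient white-box attack (Theorem 3). This is our main result.

**4.** *Optimal hardness of estimating leakage.* Neither the Bayesian success rate nor the mutual information between training set and parameters admits a nontrivial efficient additive approximation (Theorem 4).

### 1.2. Related Work

**Membership Inference in Regression:** Tan et al. [2] find the optimal black-box advantage in overparameterized Gaussian regression, and Dorseuil et al. [3] derive per-sample trade-offs for Gaussian least squares. Aubinais et al. [4] show that functions of empirical means, including least squares, become secure as $n$ grows. Their attacker does not see the other training features, whereas the design is public here and in [1, Section 4.1]. Haghifam et al. [5] restrict the attacker's knowledge of the distribution. All these bounds are information-theoretic. Our one-query test is a version of the correlation attack of [6]. To our knowledge, its optimality among efficient attacks, in a setting where unbounded attacks do much better, is new.

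**Reconstruction and Auditing:** Efficient reconstruction is possible from order $n$ regression coefficients [7], or when all other records are known [8]. Distinct subset sums, which underlie Theorem 1, were used for label inference in [9]. Kleinberg et al. [10] prove that deciding whether given sums determine a Boolean entry is coNP-hard. That result concerns exact disclosure in the worst case and does not bound the success rate of an attack.

**Lattices and Subset Sums:** Vafa and Vaikuntanathan [11] and Bogdanov et al. [12] derive from lattice assumptions the hardness of finding discrete vectors that a Gaussian matrix nearly annihilates. Our problem is to predict one coordinate of a unique solution. We borrow three ideas: lossy matrices [13, 14], the view of a subset sum as digits and carries [15], and the rank-one shift of Impagliazzo and Naor [16]. The last was used to prove that modular sums are pseudorandom. Regression sums are taken over the integers and are not pseudorandom, so we must determine what they reveal. For this we use a second-moment argument on pairs of posterior samples, in the spirit of [17].

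## 2. Preliminaries

Logarithms are natural unless a base is shown, and $\lfloor\cdot\rceil$ denotes entrywise rounding to the nearest integer. Limits are taken as $n\to\infty$. Implicit constants may depend on the fixed parameters $\nu$ and $K$ below.

### 2.1. Data and Learning Algorithms

Let $G\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,1)$ entries. Put $X=\lfloor2^bG\rceil$. The *design* is $\mathbf x=2^{-b}X$, with columns $x_1,\dots,x_n$. Given $G$, the *labels* $\xi_1,\dots,\xi_n\in\{0,\dots,B\}$ are independent, where $B\ge1$ is fixed. The vector $\beta\in\mathbb R^d$ is rational, of bit length polynomial in $n$.

**Definition 1 (Least squares).** Fix a rational probability mass function (pmf) $\nu$ with full support on $\{0,\dots,B\}$. The labels are i.i.d. with law $\nu$, independently of $G$. The responses are $Y_i=\beta^Tx_i+W_i$, where $W_i=\xi_i-\mathbb E\xi_i$ has variance $\sigma^2$. The learner outputs the minimum-norm solution $\widehat\theta$ of $\mathbf x\mathbf x^T\widehat\theta=\mathbf xY$.

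When $\mathbf x$ has rank $d$, the expected generalization gap is $2d\sigma^2/n$ [1, Section 4.1].

**Definition 2 (Logistic regression).** Let $B=1$, $\|\beta\|\le1$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. The response $Y_i=\xi_i$ equals $1$ with probability $\operatorname{sig}(\beta^Tx_i)$. The learner is any deterministic polynomial-time convex solver that takes $(X,X\xi)$ and returns a point $\widehat\theta$ at which the gradient of
$$\sum_i\log\big(1+e^{\theta^Tx_i}\big)-\theta^T\mathbf x\xi+\tfrac12\|\theta\|^2$$
has sup-norm less than $2^{-b-1}$.

In both models $\widehat\theta$ is efficiently computable from $(X,X\xi)$. Conversely, $(X,\widehat\theta)$ determines $X\xi$. For least squares this follows from the normal equations. For logistic regression, $X\xi=\lfloor2^b(\mathbf x\operatorname{sig}(\mathbf x^T\widehat\theta)+\widehat\theta)\rceil$.

Set $K_0=\log_2(4B+2)$ and fix any $K>K_0$. We work in the regime
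$$d\to\infty,\qquad d\le\frac{cn}{\log n},\qquad K_0n\le db\le Kn,\tag{1}$$
where $c>0$ is a sufficiently small constant depending only on $\nu$ and $K$. At the top of this range, the features have $O(\log n)$ bits.

### 2.2. Attack Model and Assumptions

**Definition 3 (MIA with fixed design [1]).** Draw $J\in\{1,\dots,n\}$ and $T\in\{0,1\}$ uniformly and independently. If $T=1$, set $S=Y_J$. If $T=0$, let $S$ be a fresh response at $x_J$. The attacker knows $\beta$ and the label distribution. Its success rate is
$$\mathcal P_{\rm Suc}(\varphi)=\mathrm P\{\varphi(\mathbf x,\widehat\theta,J,S)=T\},$$
and its *advantage* is $\mathcal P_{\rm Suc}(\varphi)-1/2$. We write $\mathcal P^\star(\mathbf x)$ for the success rate of the Bayesian attacker at a fixed design.

For an observation $O$ of the training set, define
$$\Delta(O)=\frac1n\sum_j\mathbb E\big\|P_{\xi_j|G,O}-P_{\xi_j|G}\big\|_{\rm TV}.$$
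Every attacker who sees $(G,O,J,S)$ satisfies
$$\mathcal P_{\rm Suc}\le\frac12+\frac{\Delta(O)}2\le\frac12+\sqrt{\frac{I(\xi;O|G)}{8n}}.\tag{2}$$
The first inequality is the testing bound [1, Proposition 1]. The second follows from Pinsker's and Jensen's inequalities, because independence gives $\sum_jI(\xi_j;O|G)\le I(\xi;O|G)$. Both also hold for any fixed design.

*Efficient* means computable by randomized circuits of size polynomial in $n$. All inputs below have polynomial length except with exponentially small probability, which we ignore. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**Assumption (Learning with Errors, LWE).** Fix any integer $C\ge2$, let $q=k^C$, and let $m$ be polynomially bounded in $k$. Draw $A\in\mathbb Z_q^{m\times k}$ and $v\in\mathbb Z_q^k$ uniformly, and draw $g\sim\mathcal N(0,I_m)$. Then circuits of size polynomial in $k$ distinguish $(A,\ Av+\lfloor kg\rceil\bmod q)$ from a uniform pair with advantage at most $k^{-\omega(1)}$.

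This assumption follows from the worst-case hardness, for non-uniform quantum algorithms, of approximating shortest-vector problems within polynomial factors [18, 19].

## 3. Main Results

### 3.1. Performance of the Bayesian Attacker

Write $\|\nu\|^2=\sum_a\nu(a)^2$, and let $H(\nu)$ be the entropy of $\nu$.

**Theorem 1 (Complete leakage).** *Assume (1). In both models, with probability at least $1-2^{-n}$ over the design, $\widehat\theta$ determines every label. For least squares, such a design satisfies*
$$\mathcal P^\star(\mathbf x)=1-\tfrac12\|\nu\|^2,\qquad I(Y;\widehat\theta)=nH(\nu).$$
*No learner and no design give larger values.*

*Proof.* Each entry of $X$ takes any given value with probability at most $2^{-b}$. Hence $\mathrm P\{Xv=0\}\le2^{-db}$ for every nonzero $v\in\{-B,\dots,B\}^n$. By a union bound, $\xi\mapsto X\xi$ fails to be injective with probability at most $(2B+1)^n2^{-db}\le2^{-n}$.

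When this map is injective, the attacker knows the whole training set. Its optimal rule declares membership exactly when $S=Y_J$. This rule errs only if $T=0$ and the fresh response equals $Y_J$, which has probability $\|\nu\|^2/2$. ∎

Some complexity assumption is therefore needed for the upper bounds below. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, this reconstruction is efficient.

### 3.2. Exact Parameters Look Like Noisy Parameters

**Theorem 2 (Indistinguishability).** *Assume LWE and (1). In both models there are a constant $C'$, independent of $c$, and a noise level $\lambda\in[n^{-C'},1]$ with the following property. Let*
$$u=G\xi+\lambda g,$$
*where $g\sim\mathcal N(0,I_d)$ is independent of everything else. Then every efficient test distinguishes*
$$(X,\ X\xi,\ J,\ \xi_J)\qquad\text{from}\qquad(X,\ \lfloor2^bu\rceil,\ J,\ \xi_J)$$
*with advantage $O(1/n)$.*

The proof is given in Appendix A. The theorem lets us bound efficient attacks on the exact model by unbounded attacks on a noisy one.

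**Corollary 1.** *Under the same assumptions, every efficient attacker satisfies*
$$\mathcal P_{\rm Suc}(\varphi)\le\frac12+\frac{\Delta(u)}2+O\Big(\frac1n\Big)\le\frac12+O\Big(\sqrt{\frac{d\log n}n}\Big).\tag{3}$$

*Proof.* Given $(X,X\xi,J,\xi_J)$, an efficient test can compute $\widehat\theta$, generate $(T,S)$ up to negligible error, and check whether $\varphi$ is correct. Replacing $X\xi$ by $\lfloor2^bu\rceil$ changes its acceptance probability by $O(1/n)$. After this replacement, (2) applies with $O=u$. The Gaussian maximum-entropy bound and Jensen's inequality give $I(\xi;u|G)\le\frac d2\log(1+B^2n/\lambda^2)=O(d\log n)$. ∎

### 3.3. Performance of the Best Efficient Attacker

For least squares, consider the attack
$$\varphi_0=\mathbb 1\big\{(S-\beta^Tx_J)\,(\widehat\theta^Tx_J-\beta^Tx_J)>0\big\}.$$
It queries the model once and uses no feature vector other than $x_J$.

**Theorem 3 (Optimal efficient attack).** *Consider least squares under (1), and put*
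$$a_n=\frac{\mathbb E|W_1|}\sigma\sqrt{\frac d{8\pi n}}.$$
*Then $\mathcal P_{\rm Suc}(\varphi_0)=\frac12+(1+o(1))a_n$. Under LWE, every efficient white-box attacker satisfies $\mathcal P_{\rm Suc}(\varphi)\le\frac12+(1+o(1))a_n$.*

The success rate of $\varphi_0$ is computed in Appendix C. Since $1/n=o(a_n)$, the upper bound follows from (3) and the next proposition, which is unconditional and is proved in Appendix B.

**Proposition 1 (Leakage of the noisy statistic).** *Consider least squares and fix $C'$. There is $c>0$ such that, if $d\to\infty$, $d\le cn/\log n$ and $n^{-C'}\le\lambda\le1$, then $\Delta(u)\le(2+o(1))a_n$.*

Theorem 3 shows how far the bounds of [1] can be improved in this example. Their lower bounds on the advantage are at most linear in the generalization gap. The best efficient advantage is proportional to the square root of the gap. The Bayesian advantage stays constant, and so does the best upper bound that can hold for all attackers.

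### 3.4. Leakage Cannot Be Estimated Efficiently

Every design satisfies $\frac12\le\mathcal P^\star(\mathbf x)\le1-\frac12\|\nu\|^2$ and $0\le I(Y;\widehat\theta)/n\le H(\nu)$. Reporting the midpoint of each interval is asymptotically optimal.

**Theorem 4 (Hardness of auditing).** *Consider least squares. Assume LWE, (1) and $d=o(n/\log n)$, and fix $\epsilon>0$. No efficient algorithm, given an arbitrary design with entries in $2^{-b}\mathbb Z$, estimates with probability at least $2/3$ either*

- *$\mathcal P^\star(\mathbf x)$ to within $\frac14(1-\|\nu\|^2)-\epsilon$, or*
- *$I(Y;\widehat\theta)/n$ to within $\frac12H(\nu)-\epsilon$.*

*Proof.* Fix $\eta\in(0,1]$. Lemmas 1 and 2 in Appendix A give a random integer matrix $\widetilde X=Q\overline X+\widetilde U$ that efficient tests distinguish from $X$ with advantage $o(1)$. With probability $1-o(1)$, the map $\xi\mapsto\widetilde X\xi$ takes at most $e^{\eta n}$ values. The design $2^{-b}\widetilde X$ then has $I(Y;\widehat\theta)\le\eta n$ and, by (2), $\mathcal P^\star\le\frac12+\sqrt{\eta/8}$.

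For the design $2^{-b}X$, both quantities are maximal with probability $1-o(1)$ by Theorem 1. If $\eta$ is small enough in terms of $\epsilon$, either estimator would distinguish the two designs with advantage at least $1/3-o(1)$. ∎

## 4. Examples

### 4.1. Binary Noise and Attribute Inference

Let $\nu$ be uniform on $\{0,1\}$. The Bayesian MIA has success rate $3/4-o(1)$, while under LWE the best efficient advantage is $(1+o(1))\sqrt{d/(8\pi n)}$.

Now regard $\xi_J$ as a sensitive attribute. A predictor of $\xi_J$ with accuracy $\frac12+\gamma$ gives an MIA with advantage $\gamma/2$: declare membership when $S$ matches the prediction. Under LWE, the best efficient accuracy is therefore
$$\frac12+(1+o(1))\sqrt{\frac d{2\pi n}}.$$
It is attained by the sign of $(\widehat\theta-\beta)^Tx_J$, with ties broken at random. The Bayesian accuracy is at least $1-2^{-n}$.

### 4.2. Nearly Gaussian Noise

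Let $\nu$ be $\operatorname{Binomial}(B,1/2)$, with $B$ large and fixed. After rescaling, the noise is close in distribution to the Gaussian noise of [1]. Since $\|\nu\|^2=\binom{2B}B4^{-B}\le1/\sqrt{\pi B}$, the Bayesian success rate is close to $1$. Since $\mathbb E|W_1|/\sigma\to\sqrt{2/\pi}$ as $B\to\infty$, the best efficient advantage under LWE is close to $\sqrt{d/n}/(2\pi)$. Thus unbounded attacks on least squares can be almost always correct while all efficient attacks approach a random guess.

## 5. Summary and Concluding Remarks

For least squares with a public design and discrete noise, we determined the success rate of the Bayesian attacker and, under LWE, that of the best efficient attacker. The first equals the rate obtained by publishing the training set. The second is attained with one query. The Bayesian rate remains a valid privacy guarantee, but it can be far from what is feasible, and it cannot be estimated efficiently for all designs.

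Our results are asymptotic, and the constant $c$ is small. They do not cover $d$ proportional to $n$, and for logistic regression we do not determine the sharp rate. Some upper limit on the precision is necessary, because lattice reduction recovers discrete vectors from very precise linear measurements [20].

## Appendix A. Proof of Theorem 2

We replace the low-order digits of the design by digits that look random but retain little information about $\xi$. The remaining uncertainty in $\xi$ then supplies the noise.

### A.1. Parameters and Preliminary Results

Given $\eta\in(0,1]$, fix an integer $C\ge24K/\eta$ and require $c\le\eta/(3(12+C))$. Put $k=\lceil\sqrt n\rceil$ and $q=k^C$. Let $Q=q^L$ be the largest power of $q$ not exceeding $2^bn^{-4}$, and set
$$\tau=Q2^{-b},\qquad\lambda=\tau n^{-5}.$$
By (1), $2^b\ge e^{n/d}\ge n^{1/c}\ge n^{12}q$. Hence
$$n^{-4}/q<\tau\le n^{-4},\qquad\lambda\ge n^{-9-C},\qquad2^b\lambda\ge n^3.\tag{4}$$

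Let $\overline X=\lfloor X/Q\rfloor$ be the coarse part of the design. Put $p=\min_a\nu(a)$ for least squares and $p=\operatorname{sig}(-2)$ for logistic regression.

**Lemma 1 (Low-order digits).** *Up to total variation $O(n^{-2})$, we may assume that $X=Q\overline X+U$, where $U$ is uniform on $\{0,\dots,Q-1\}^{d\times n}$ and independent of $(\overline X,\xi)$, and that the labels are independent given $\overline X$. Except with negligible probability, $\overline X$ is* good*: its entries have magnitude at most $n^6q$, and, given $\overline X$, at least $n/2$ labels take each value with probability at least $p$.*

*Proof.* In the logistic model, draw the labels using $\tau\overline X$ in place of $\mathbf x$. These matrices differ by at most $\tau$ in each entry, so the cost in total variation is at most $n\sqrt d\,\tau\le n^{-2}$.

The pmf of $X_{ij}$ is unimodal with maximum at most $2^{-b}$. Its oscillations on the consecutive blocks of length $Q$ therefore sum to at most $2^{1-b}$. Averaging it on each block costs at most $\tau$ in total variation. Over all entries the cost is at most $nd\tau\le n^{-2}$.

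By (4), the bound on the entries holds whenever $\max|G_{ij}|\le n$. The condition on the labels is automatic for least squares. For logistic regression, the entries of $\beta^TG$ independently lie in $[-1,1]$ with probability more than $2/3$. When an entry does, the corresponding entry of $\tau\beta^T\overline X$ lies in $[-2,2]$. Hoeffding's inequality finishes the proof. ∎

**Lemma 2 (Lossy digits).** *Under LWE there is a random $\widetilde U\in\{0,\dots,Q-1\}^{d\times n}$ that efficient tests distinguish from $U$ with negligible advantage. Except with negligible probability, for every good $\overline X$ the map $\xi\mapsto(Q\overline X+\widetilde U)\xi$ takes at most $e^{\eta n}$ values on $\{0,\dots,B\}^n$.*

*Proof.* Draw $A_1\in\mathbb Z_q^{dL\times k}$ and $A_2\in\mathbb Z_q^{k\times n}$ uniformly. Let $E$ have i.i.d. entries distributed as $\lfloor k\,\mathcal N(0,1)\rceil$. Set
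$$A=(A_1A_2+E)\bmod q\ \in\{0,\dots,q-1\}^{dL\times n}.$$
Applying LWE to one column at a time shows that $A$ is indistinguishable from uniform. Split $A$ into $d\times n$ blocks $A^{(0)},\dots,A^{(L-1)}$ and define $\widetilde U=\sum_lq^lA^{(l)}$. A uniform $A$ would give a uniform $\widetilde U$, which proves the first claim.

Except with negligible probability, $\max|E_{ij}|\le n$. The integer vector $A\xi$ is determined by
$$A_2\xi\bmod q,\qquad E\xi,\qquad\lfloor A\xi/q\rfloor.$$
For large $n$, these have at most $q^k[(2Bn^2+1)(Bn+1)]^{dL}\le q^kn^{4dL}$ joint values. The vector $\overline X\xi$ has at most $(2Bn^7q+1)^d\le n^{(8+C)d}$ values. Since $L\log q\le b$ and $\log q\ge\frac C2\log n$, we have $dL\log n\le2Kn/C$. The logarithm of the total count is thus at most
$$k\log q+8Kn/C+(8+C)cn\le\eta n.\qquad∎$$

**Lemma 3 (A unit shift is invisible).** *Let $\xi\in\{0,\dots,B\}^n$ have independent coordinates, at least $n/2$ of which take each value with probability at least $p$. Let $F$ be a function with at most $e^{pn/4}$ values, and let $r$ be independent and uniform on $\{1,\dots,n^2\}^n$. Then*
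$$(F(\xi),\ r,\ \langle r,\xi\rangle)\qquad\text{and}\qquad(F(\xi),\ r,\ \langle r,\xi\rangle+1)$$
*are at total variation distance $O(n^{-3/2})$.*

*Proof.* Let $\xi'$ be a conditionally independent copy of $\xi$ given $F(\xi)$, and put $v=\xi-\xi'$. Call an integer vector *bad* if fewer than three of its coordinates equal $\pm1$.

Let $\xi''$ be an unconditionally independent copy of $\xi$. For any fixed $y\in\{0,\dots,B\}^n$, at least $n/2$ coordinates of $y-\xi''$ independently equal $\pm1$ with probability at least $p$. So $y-\xi''$ is bad with probability $O(n^2e^{-pn/2})$. Summing over the values $f$ of $F$,
$$\mathrm P\{v\text{ bad}\}=\sum_f\sum_y\mathrm P\{\xi=y\mid F(\xi)=f\}\,\mathrm P\{F(\xi'')=f,\ y-\xi''\text{ bad}\}=O(n^2e^{-pn/4}).$$

Let $h_v$ be the pmf of $\langle r,v\rangle$ for fixed $v$. If $v$ is not bad, then $h_v$ has three convolution factors that are uniform on $n^2$ consecutive integers. Each such factor has maximum $n^{-2}$, and its first difference has $\ell_1$-norm $2n^{-2}$. Taking a first difference of two of these factors gives
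$$|2h_v(0)-h_v(1)-h_v(-1)|\le4n^{-6}.$$

Now let $h$ be the conditional pmf of $\langle r,\xi\rangle$ given $(F(\xi),r)$. Expanding the square,
$$\mathbb E\sum_m(h(m)-h(m-1))^2=\mathbb E[2h_v(0)-h_v(1)-h_v(-1)]=O(n^{-6}).$$
The sum has at most $Bn^3+2$ nonzero terms. By Cauchy–Schwarz, $\mathbb E\sum_m|h(m)-h(m-1)|=O(n^{-3/2})$. ∎

### A.2. Proof

Take $\eta=p/5$ and $C'=9+C$. Work in the model of Lemma 1 and condition on a good $\overline X$. Draw $\widetilde U$ and $r$ independently as above, and put $z=\lfloor2^b\lambda g\rceil$. For a matrix $U'$ and a vector $z'$, define the view
$$\mathcal V(U',z')=\big(Q\overline X+U',\ (Q\overline X+U')\xi+z',\ J,\ \xi_J\big).$$
We pass through the sequence
$$\begin{aligned}\mathcal V(U,0)&\to\mathcal V(U+zr^T,0)\to\mathcal V(\widetilde U+zr^T,0)\\&\to\mathcal V(\widetilde U+zr^T,z)\to\mathcal V(U+zr^T,z)\to\mathcal V(U,z).\end{aligned}$$

**First and fifth steps.** Given $(z,r)$, the distance between $U$ and $U+zr^T$ is at most $\sum_{i,j}|z_i|r_j/Q$. Since $|\lfloor t\rceil|\le2|t|$, its expectation is at most $2dn^3\lambda/\tau\le2/n$.

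**Second and fourth steps.** By Lemma 2, these change the acceptance probability of an efficient test negligibly. Indeed, $(\overline X,\xi,J,z,r)$ is independent of the matrix being replaced, so by averaging it can be hardwired into the test.

**Third step.** Fix $z$, $J$ and a matrix $\widetilde U$ satisfying the counting bound of Lemma 2. Write $\widetilde X=Q\overline X+\widetilde U$ and $F(\xi)=(\widetilde X\xi,\xi_J)$. Then $F$ has at most $(B+1)e^{pn/5}\le e^{pn/4}$ values. The second components of the two views are
$$\widetilde X\xi+z\langle r,\xi\rangle\qquad\text{and}\qquad\widetilde X\xi+z(\langle r,\xi\rangle+1).$$
The views are therefore the same function of the two triples in Lemma 3, and their distance is $O(n^{-3/2})$.

Returning to the original model by Lemma 1, we conclude that replacing $X\xi$ by $X\xi+z=\lfloor X\xi+2^b\lambda g\rceil$ affects efficient tests by $O(1/n)$. Finally, $\|X\xi-2^bG\xi\|\le Bn\sqrt d$, while $2^b\lambda\ge n^3$. Given $(G,\xi)$, the Gaussian vectors $X\xi+2^b\lambda g$ and $2^bu$ are thus at total variation distance $O(n^{-3/2})$. ∎

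## Appendix B. Proof of Proposition 1

Put $\delta=d/n$. We show that, to first order, the posterior of one label depends on a single linear statistic.

### B.1. Conditioning on the Type

Reveal the empirical distribution $\widehat\nu$ of the labels. By convexity and the triangle inequality,
$$\Delta(u)\le\mathbb E\|P_{\xi_1|G,u,\widehat\nu}-\widehat\nu\|_{\rm TV}+\mathbb E\|\widehat\nu-\nu\|_{\rm TV}.$$
The last term is $O(n^{-1/2})=o(\sqrt\delta)$. Except with negligible probability, $\|\widehat\nu-\nu\|_{\rm TV}\le n^{-1/3}$. Fix such a $\widehat\nu$. All estimates below are uniform in this choice.

Let $w$ be $\xi$ centered and scaled by its empirical mean and standard deviation. Then $w$ has the uniform law $\mu$ on the set $\mathcal C$ of permutations of one vector, and $\|w\|^2=n$. The law $\rho$ of $w_1$ has mean $0$, variance $1$, and $B+1$ atoms with masses bounded away from zero. After rescaling $\lambda$ by a factor $\Theta(1)$, the observation is equivalent to $(G,u)$ with $u=Gw+\lambda g$. Put $s^2=n+\lambda^2$, so that $s/\lambda\le n^{C'+1}$ for large $n$.

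Call a function $\psi$ *normalized* if $\mathbb E_\rho\psi=0$ and $\mathbb E_\rho\psi^2=1$. Such functions are uniformly bounded. Define
$$m_\psi=\mathbb E[\psi(w_1)|G,u],\qquad M_\psi(d)=\mathbb Em_\psi^2,\qquad\alpha_\psi=\mathbb E[w_1\psi(w_1)]\in[-1,1].$$

**Lemma 4.** *Uniformly over normalized $\psi$, we have $M_\psi(d)\le(\alpha_\psi^2+o(1))\,\delta$.*

### B.2. Proof of Lemma 4 for $d\ge n^{2/3}$

Fix $\epsilon\in(0,1)$. Let $w'$ be an independent sample from the posterior, and put $R_\psi=\frac1n\sum_i\psi(w_i)\psi(w_i')$. By symmetry, $M_\psi(d)=\mathbb ER_\psi$. Since $R_\psi$ is bounded, it suffices to show that the event
$$\mathcal E=\{w,w'\in\mathcal C,\ R_\psi>(\alpha_\psi^2+3\epsilon)\delta\}$$
has probability $O(1/n)$.

**Rotation.** Given $w$, we have $u\sim\mathcal N(0,s^2I_d)$, so $u$ is independent of $w$. Given $(u,w)$, the rows of $G$ are independent, and row $i$ has law $\mathcal N(u_iw/s^2,\Sigma_w)$, where $\Sigma_w=I-ww^T/s^2$.

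Put $\gamma=\|u\|^2/s^4$. Except with negligible probability, $\gamma\le(1+\epsilon)\delta$. Fix such a $u$, and multiply $G$ on the left by an orthogonal matrix sending $u$ to $(\|u\|,0,\dots,0)$. The rows remain independent. The first has law $\mathcal N(\sqrt\gamma\,w,\Sigma_w)$ and the others have law $\mathcal N(0,\Sigma_w)$. Let $P_w$ be their joint density, and put $\overline P=\sum_w\mu(w)P_w$.

**Change of measure.** Let $P_w'$ be the same density with the covariance of the first row replaced by $I$. Since $\Sigma_w\preceq I$ and $\det\Sigma_w=\lambda^2/s^2$, we have $P_w\le(s/\lambda)P_w'$. The method of types gives $\mu\le(n+1)^{B+1}\rho^{\otimes n}$. Hence, for $w\in\mathcal C$,
$$\mu(w)P_w\le D\,\rho^{\otimes n}(w)P_w',\qquad D=n^{O(1)}.$$

Let $P^0$ be the density with independent rows in which the first row is the mixture of $\mathcal N(\sqrt\gamma\,w,I)$ over $w\sim\rho^{\otimes n}$, and the other rows are standard Gaussian. The set $\{\overline P<P^0/n\}$ has $\overline P$-probability at most $1/n$. The joint density of $(w,w',G)$ is $\mu(w)\mu(w')P_wP_{w'}/\overline P$. Therefore
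$$\mathrm P(\mathcal E)\le\frac1n+nD^2\sum_{(w,w')\in\mathcal E}\rho^{\otimes n}(w)\rho^{\otimes n}(w')\int\frac{P_w'P_{w'}'}{P^0}.$$
The integral factors over the rows. With $t=\langle w,w'\rangle/s^2$, each row after the first contributes the Gaussian integral
$$\det(\Sigma_w+\Sigma_{w'}-\Sigma_w\Sigma_{w'})^{-1/2}=(1-t^2)^{-1/2}.$$
The first row and the two product priors define a probability law $\mathrm P'$ on $(w,w')$. Under $\mathrm P'$ the pairs $(w_i,w_i')$ are i.i.d. Each consists of two independent posterior samples in the scalar channel $\sqrt\gamma\,w_i+Z$, where $w_i\sim\rho$ and $Z\sim\mathcal N(0,1)$. By Cauchy–Schwarz,
$$\mathrm P(\mathcal E)\le\frac1n+nD^2\,\mathrm P'(\mathcal E)^{1/2}\Big(\mathbb E'\big[\mathbb 1\{w,w'\in\mathcal C\}(1-t^2)^{-d}\big]\Big)^{1/2}.\tag{5}$$

**The scalar channel.** Put $\zeta=\gamma w_1+\sqrt\gamma Z$. The scalar posterior at an atom $a$ is proportional to $\rho(a)\exp(\zeta a-\gamma a^2/2)$. The posterior mean of $\psi$ has bounded first and second derivatives in $(\zeta,\gamma)$, so it equals $\alpha_\psi\zeta+O(\zeta^2+\gamma)$. Taking its second moment gives
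$$\mathbb E'R_\psi=\alpha_\psi^2\gamma+O(\gamma^{3/2})\le(\alpha_\psi^2+2\epsilon)\delta.$$
By Hoeffding's inequality, there is $c_1=c_1(\nu)>0$ such that
$$\mathrm P'\{|R_\psi-\mathbb E'R_\psi|>y\}\le2e^{-c_1ny^2}\qquad(y>0).\tag{6}$$
In particular, $\mathrm P'(\mathcal E)\le2\exp(-c_1\epsilon^2\delta^2n)$.

**The remaining rows.** Let $R=\langle w,w'\rangle/n$. This is $R_\psi$ for the identity function, so $\mathbb E'R=O(\delta)$ and (6) applies. When $|R|\le1/2$,
$$(1-t^2)^{-d}\le e^{2dR^2}\le e^{4d(\mathbb E'R)^2}e^{4d(R-\mathbb E'R)^2}.$$
By (6) and $d=o(n)$, the right side has expectation at most $2\exp(O(\delta^3n))$.

When $|R|>1/2$ and $w,w'\in\mathcal C$, we use $1-t^2\ge\lambda^2/s^2$. This case contributes at most $2n^{2(C'+1)d}e^{-c_1n/16}$, which is at most $1$ if $c$ is small enough.

Substituting into (5),
$$\mathrm P(\mathcal E)\le\frac1n+n^{O(1)}\exp\big(-\tfrac12c_1\epsilon^2\delta^2n+O(\delta^3n)\big)=O(1/n),$$
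because $\delta\to0$ and $\delta^2n\ge n^{1/3}$. ∎

### B.3. Proof of Lemma 4 for $d<n^{2/3}$

Take $N=\lceil n^{2/3}/d\rceil$ copies of $(G,u)$ that are independent given $w$. Together they form the same experiment with $Nd\in[n^{2/3},2n^{2/3}]$ rows. Let $m^{(l)}$ be the posterior mean of $\psi(w_1)$ given copy $l$ alone. Write $M=M_\psi(d)$, and let $M^\star$ be its maximum over normalized functions.

The type is fixed and the experiment is symmetric in the columns $2,\dots,n$. Hence $\mathbb E[m^{(1)}|w]=f(w_1)$ for some mean-zero function $f$. Conditioning on the first copy and applying Cauchy–Schwarz,
$$\mathbb Ef^2=\mathbb E[f(w_1)m^{(1)}]\le\sqrt{M^\star\,\mathbb Ef^2}\,\sqrt M.$$
Thus $\mathbb E[m^{(1)}m^{(2)}]=\mathbb Ef^2\le M^\star M$. We may assume $M>0$. Another application of Cauchy–Schwarz gives
$$M_\psi(Nd)\ge\frac{\big(\mathbb E[\psi(w_1)\sum_lm^{(l)}]\big)^2}{\mathbb E\big(\sum_lm^{(l)}\big)^2}\ge\frac{NM}{1+NM^\star}.$$
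By Section B.2, the left side is at most $(\alpha_\psi^2+o(1))Nd/n=o(1)$. Choosing $\psi$ to attain $M^\star$ shows that $NM^\star=o(1)$. For arbitrary $\psi$, the same inequality now gives $M\le(\alpha_\psi^2+o(1))d/n$. ∎

### B.4. Conclusion

Let $m=\mathbb E[w_1|G,u]$ and $\ell=\sum_iG_{i1}u_i/s^2$. Given $(u,w)$, the variable $\ell$ is Gaussian with mean $\gamma w_1$ and variance at most $\gamma$. Moreover, $\mathbb E\gamma=(1+o(1))\delta$ and $\mathbb E\gamma^2=O(\delta^2)$. By Lemma 4,
$$\mathbb E(m-\ell)^2=\mathbb Em^2-2\mathbb E[w_1\ell]+\mathbb E\ell^2\le(1+o(1))\delta-\mathbb E\gamma+\mathbb E\gamma^2=o(\delta).$$
Consequently, $\mathbb E|m|\le\mathbb E|\ell|+o(\sqrt\delta)\le(1+o(1))\sqrt{2\delta/\pi}$.

Extend the constant function and the identity to an orthonormal basis of $L^2(\rho)$ by adding $\psi_2,\dots,\psi_B$. Each added function has $\alpha_{\psi_l}=0$, so Lemma 4 gives $\mathbb E|m_{\psi_l}|=o(\sqrt\delta)$. In this basis,
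$$\mathrm P\{w_1=a\mid G,u\}=\rho(a)\Big(1+am+\sum_{l=2}^B\psi_l(a)m_{\psi_l}\Big).$$
Its expected total variation distance from $\rho$ is therefore at most
$$\tfrac12\,\mathbb E|w_1|\,\mathbb E|m|+o(\sqrt\delta)\le(1+o(1))\frac{\mathbb E|W_1|}\sigma\sqrt{\frac\delta{2\pi}}=(2+o(1))a_n.\qquad∎$$

## Appendix C. Success Rate of the One-Query Attack

By symmetry, take $J=1$. The entries of $\mathbf x$ are i.i.d., centered and uniformly sub-Gaussian, with variance $1+o(1)$. For a $d\times n$ matrix with such entries and unit variance, all singular values lie in $\sqrt n\pm O(\sqrt d+y)$ with probability at least $1-2e^{-y^2}$ [21, Theorem 4.6.1]. Take $y=n^{1/4}$ and put $\Gamma_i=\mathbf x\mathbf x^T-x_ix_i^T$. On an event $\mathcal G$ whose complement has negligible probability, all eigenvalues of $\mathbf x\mathbf x^T$ and of every $\Gamma_i$ are $(1+o(1))n$.

Work on $\mathcal G$. Let $\Pi=\mathbf x^T(\mathbf x\mathbf x^T)^{-1}\mathbf x$ and $h=\Pi_{11}$. Then $h=(1+o(1))\|x_1\|^2/n$. Also $h=o(1)$, because $\|x_1\|^2=\|\mathbf x\mathbf x^T-\Gamma_1\|_{\rm op}=o(n)$. If $h=0$ the conditional advantage is zero, so assume $h>0$. We have
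$$(\widehat\theta-\beta)^Tx_1=hW_1+V,\qquad V=\sum_{i>1}\Pi_{1i}W_i,\qquad\operatorname{Var}(V|\mathbf x)=\sigma^2h(1-h).$$
Put $\kappa=\sqrt{h/(1-h)}$ and $\varepsilon_{\mathbf x}=\sum_{i>1}|\Pi_{1i}|^3/(h(1-h))^{3/2}$. For noise values $a\ne0$ and $a_1$, the Berry–Esseen theorem gives
$$\mathrm P\{a(ha_1+V)>0\mid\mathbf x\}=\frac12+\frac{\operatorname{sgn}(a)\,a_1\kappa}{\sigma\sqrt{2\pi}}+O(\kappa^3+\varepsilon_{\mathbf x}).$$
Under $T=1$ we have $a=a_1=W_1$. Under $T=0$ the two values are independent and $a_1$ has mean zero. The case $a=0$ has the same probability under both hypotheses. The conditional advantage of $\varphi_0$ is therefore
$$\frac{\kappa\,\mathbb E|W_1|}{\sigma\sqrt{8\pi}}+O(\kappa^3+\varepsilon_{\mathbf x}).\tag{7}$$

Since $d\to\infty$, we have $\mathbb E[\kappa\mathbb 1_{\mathcal G}]=(1+o(1))\sqrt{d/n}$, and $\kappa^3=o(\kappa)$ on $\mathcal G$. For $i>1$, the Sherman–Morrison formula gives $|\Pi_{1i}|\le|x_1^T\Gamma_i^{-1}x_i|$. Here $x_i$ is independent of $(x_1,\Gamma_i)$. Whenever $\Gamma_i\succeq(n/2)I$, the conditional third moment of the right side is thus $O(\|x_1\|^3/n^3)$. It follows that
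$$\mathbb E\big[\varepsilon_{\mathbf x}\mathbb 1_{\mathcal G\cap\{h>0\}}\big]=O(n\cdot n^{-3}\cdot n^{3/2})=o\big(\sqrt{d/n}\big).$$
Averaging (7) gives $\mathcal P_{\rm Suc}(\varphi_0)=\frac12+(1+o(1))a_n$. ∎
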